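# When Irrationality Makes Nash Equilibria Finite: Prospect Theory in Semialgebraic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games with uncertain payoffs can have a continuum of Nash equilibria. In one quadratic game, particular prospect-theoretic value functions are known to reduce such a continuum to a point. We study this effect for pure equilibria of general games with finitely many states and $C^2$ semialgebraic payoffs. Value functions are definable, and are either smooth at the reference point or have a cusp there, as the Tversky–Kahneman function does with exponents above $1/2$. Perturb each player's value function once, independently at random, by an arbitrarily small amount. We prove that, with probability one, *every* risk-separating game then has finitely many equilibria. Risk separation is a condition on payoff differences between states, and we show that it is sharp for open strategy sets. Payoffs need be neither generic nor concave. We then consider games in which each player's risk is a finite-to-one function of her own strategy, and value functions with $v'=e^{-g}\prod_l h_l^{c_l}$, where $g$ and the $h_l$ are semialgebraic. Such a function gives finitely many equilibria in all these games if and only if $g'$ is a nonzero constant. In compact games, both finiteness results yield a finite selection of expected-utility equilibria as irrationality vanishes.

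## 1 Introduction

A coordinator who steers a group of strategic agents needs to list their equilibria and compare them. This is difficult when the equilibria form a continuum. The classical remedy is to assume that payoffs are generic. But payoffs in applications have structure, such as dependence on an aggregate, and they contain prices that the coordinator chooses on purpose. They may well be degenerate.

Krishnan, Le Cadre and Bušić [1] found another remedy in prospect theory (PT) [2, 3]. They study a quadratic coordination game whose equilibria under expected utility theory (EUT) fill a hyperplane at certain prices. They obtain a single PT equilibrium in two cases: symmetric players with an exponential value function, and a quadratic value function at one price. They suggest that this could support a theory of equilibrium selection. Such a theory needs to know which value functions remove continua of equilibria, and from which games. We address both questions.

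*Literature Review*: Much of the work on PT games concerns existence [4, 5]. In the sequels [6, 7] to [1], the value function acts only on an individual reward, so the game has a potential. A strongly concave regularizer gives uniqueness in [6], and a Polyak–Łojasiewicz condition gives convergence of learning in [7]. We assume neither a potential nor concavity.

Finiteness for generic payoffs is classical in finite games [8, 9], and has a counterpart for smooth games [10]. Without genericity, equilibrium sets can be as complicated as real algebraic varieties [11]. Perturbing only the utilities of outcomes need not remove a continuum [12]. Semialgebraic methods for such questions are developed in [13]. Our quantifiers come in a different order from those of generic finiteness theorems. Preferences are fixed first, and the conclusion holds for all games in the class, including games designed with knowledge of those preferences.

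We borrow three ideas. First, Wang [14] used Ax's theorem [15] to exclude curves of critical points of Gaussian mixtures; see also [16, 17]. There, a critical point is a rational function of the exponential weights. This fails in games, and Lemmas 8 and 9 replace that step. Second, Schanuel-type inequalities for generic functions come from Zilber [18], Wilkie [19] and Le Gal [20]. We prove the version we need. Third, our converse for risk structures uses the inertia of pessimistic agents found by Dow and Werlang [21].

*Our Contributions*: All results concern pure strategies, finitely many states, $C^2$ semialgebraic outcomes, and the value functions of Definition 1.

1. Almost every small independent perturbation of the value functions gives finitely many equilibria in all risk-separating games simultaneously (Theorem 5). S-shaped value functions, probability weighting and nonconvex multidimensional strategy sets are allowed.
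2. Suppose strategy sets are open and every move of a player changes her risk to first order. Then risk separation is also necessary, if local equilibria are to remain finite under prices, state-dependent transfers and probability weighting (Corollary 7).
3. For games with private risk, we classify the value functions of Darboux form that always give finitely many equilibria (Theorem 10). The exponential function does. The power and logarithmic functions do not, but they do once marginal value is multiplied by $e^{-\mu z}$ for any $\mu\ne0$.
4. In compact games covered by these finiteness results, vanishing irrationality selects a finite set of EUT equilibria (Corollary 12).

*Notation*: We write $\nabla_i$ for the gradient in the strategy of player $i$, and $\operatorname{td}_k(\cdot)$ for the transcendence degree over $k$ of the field generated by the listed elements. For semialgebraic sets we refer to [22]. *Definable* means definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This covers all functions given piecewise by formulas in algebraic operations, $\exp$ and $\log$. We use the following facts [23, 24]. Definable sets have cell decompositions, and definable maps do not raise dimension. A definable function of one variable is analytic outside a finite set, and has one-sided limits if it is bounded. In a definable family of sets, the finite members have bounded size and their parameters form a definable set.

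## 2 Overview of Prospect Theory

A prospect pays $Z_j$ with probability $q_j>0$, for $j=1,\dots,M$. Relabel the states so that $Z_1\ge\dots\ge Z_M$, breaking ties in a fixed way. The PT value of the prospect is $\sum_j\tilde q_jv(Z_j)$, where

$$
\tilde q_j=\begin{cases}\pi^+\big(\sum_{k\le j}q_k\big)-\pi^+\big(\sum_{k<j}q_k\big),&Z_j\ge0,\\[2pt] \pi^-\big(\sum_{k\ge j}q_k\big)-\pi^-\big(\sum_{k>j}q_k\big),&Z_j<0.\end{cases}\tag{1}
$$

The weighting functions $\pi^\pm:[0,1]\to[0,1]$ are strictly increasing and fix $0$ and $1$.

**Definition 1.** A *value function* is a continuous $v:\mathbb R\to\mathbb R$ with $v(0)=0$ whose derivative on $\mathbb R\setminus\{0\}$ is positive, continuous and definable, and which is of one of two types.

- *Smooth:* $v'$ extends continuously to $0$, with $v'(0)>0$. For this type we require $\pi^-(p)=1-\pi^+(1-p)$, so that weights depend on ranks alone, as in [1].
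- *Cusped:* $v'(z)\to\infty$ as $z\downarrow0$, and $v'(z)=o(|z|^{-1/2})$ as $z\to0$. For this type $\pi^\pm$ are arbitrary, and we set $v'(0):=1$ by convention.

The Tversky–Kahneman function

$$
v(z)=z^\alpha\quad(z\ge0),\qquad v(z)=-\lambda|z|^\beta\quad(z<0)\tag{2}
$$

is cusped for $\lambda>0$ and $\alpha,\beta\in(1/2,1)$. This includes the estimates $\alpha=\beta=0.88$ and $\lambda=2.25$ of [3]. Example 2 explains why the behaviour at zero is restricted.

## 3 Game Theoretic Framework

### 3.1 The EUT and PT Game Models

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a semialgebraic set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. State $j\in\{1,\dots,M\}$ occurs with probability $q_j>0$ and gives her the outcome $J_{ij}(\mathbf x)$. Each $J_{ij}$ is semialgebraic and $C^2$ on a neighbourhood of $\mathcal X$.

In the EUT game her utility is $\overline J_i=\sum_jq_jJ_{ij}$. In the PT game it is

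$$
\widetilde J_i(\mathbf x)=\sum_j\tilde q_{ij}(\mathbf x)\,v_i(J_{ij}(\mathbf x)),
$$

where the weights are obtained from (1) with her own functions $\pi_i^\pm$.

**Definition 2.** A profile $\mathbf x$ is a *Nash equilibrium* of the PT game if each $x_i$ maximizes $\widetilde J_i(\cdot,\mathbf x_{-i})$ on $\mathcal X_i$. It is a *local equilibrium* if each $x_i$ is a local maximizer.

Our finiteness results are for local equilibria, so they also cover Nash equilibria.

### 3.2 Risk Structure

The *spreads* of player $i$ are the functions $J_{ij}-J_{ik}$. They describe the risk she bears. The *own gradient* of such a spread is $\nabla_i(J_{ij}-J_{ik})$. When each $\mathcal X_i$ is open in $\mathbb R^{n_i}$, consider the following conditions at every $\mathbf x\in\mathcal X$.

- **(R1)** For each $i$, the own gradients at $\mathbf x$ of the spreads of player $i$ span $\mathbb R^{n_i}$.
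- **(R2)** Whenever each player $i$ picks $n_i$ of her spreads with linearly independent own gradients at $\mathbf x$, the point $\mathbf x$ is isolated in the common level set of all the picked spreads.

Thus (R1) says that every move of a player changes her risk. Condition (R2) says that the players cannot move jointly while keeping all the picked spreads fixed.

For general strategy sets we use *charts*, meaning semialgebraic $C^2$ maps from an open subset of some $\mathbb R^n$, $n\ge0$, into $\mathcal X_i$. For instance, the relative interiors of the faces of a polytope give charts. One chart per player defines a game with open strategy sets, and local equilibria pull back to local equilibria.

**Definition 3.** A game is *risk-separating* if each $\mathcal X_i$ is covered by the images of finitely many charts, such that (R1) and (R2) hold for every choice of one chart per player.

**Definition 4.** A game has *private risk* if, for each $i$, the vector of spreads of player $i$ is a finite-to-one function of $x_i$ alone.

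Both definitions are unchanged if we add to the outcomes of player $i$ any state-independent $C^2$ semialgebraic function of $\mathbf x$. So they place no further restriction on the riskless part of the game.

**Lemma 1.** *A game with private risk is risk-separating. Moreover, the charts can be chosen so that, on each of them:*

1. *the player's vector of spreads is an immersion;*
2. *each spread is everywhere positive, everywhere negative or identically zero;*
3. *each spread $\sigma$ satisfies $P(u,\sigma(u))=0$ and $\partial_YP(u,\sigma(u))\ne0$ for some polynomial $P(u,Y)$.*

*Proof.* Decompose $\mathcal X_i$ into cells, each parametrized by a semialgebraic analytic diffeomorphism from an open cube. On a cube, the set where property 1 fails has empty interior. Otherwise the constant rank theorem would give an infinite fibre. Signs are locally constant outside a set of lower dimension. For property 3, take a squarefree polynomial vanishing on the graph of $\sigma$, and discard the zeros of its resultant with $\partial_YP$.

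After removing a closed semialgebraic set of lower dimension, the finitely many components of the rest of the cube are the required charts. The image of the removed set is covered by induction on dimension. Property 1 gives (R1). Condition (R2) follows from the inverse function theorem, applied to each player separately. ∎

**Example 1.** Let strategies be scalar, and let $\xi$ be a nonconstant random variable with values $\xi_j$ and mean $\overline\xi$. For any polynomial $P$, the game

$$J_{ij}=-P(\mathbf x)^2+(\xi_j-\overline\xi)x_i$$

has private risk, and every zero of $P$ is an EUT equilibrium.

For a game with shared risk, take Cournot competition with an uncertain slope: $J_{ij}=x_i(A-\xi_jS)-c_i(x_i)$, where $S=\sum_kx_k$ and $x_i\in[0,\overline x_i]$. The spreads of player $i$ are multiples of $x_iS$. On each face of $\mathcal X$, their Jacobian in the free coordinates is, up to scaling of rows, $SI+\mathbf x\mathbf 1^\top$ restricted to those coordinates. This matrix is invertible and has positive diagonal. Hence the game is risk-separating for all $C^2$ semialgebraic costs.

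## 4 The PT Game: Stationary Points and Arcs

In this section the strategy sets are open, and we write $\gamma_{ij}=\nabla_iJ_{ij}$. The PT utility need not be differentiable where outcomes tie. We therefore use only the directions

$$
T_i(\mathbf x)=\{\tau\in\mathbb R^{n_i}:\ (\gamma_{ij}-\gamma_{ik})\cdot\tau=0\text{ whenever }J_{ij}(\mathbf x)=J_{ik}(\mathbf x)\}.
$$

Call $\mathbf x$ *stationary* if

$$
\sum_j\tilde q_{ij}\,v_i'(J_{ij})\,\gamma_{ij}\cdot\tau=0\qquad\text{for all }i\text{ and all }\tau\in T_i(\mathbf x).\tag{3}
$$

**Lemma 2.** *Every local equilibrium is stationary.*

*Proof.* Move player $i$ to $x_i+t\tau$ with $\tau\in T_i(\mathbf x)$. Group her states into classes with equal outcomes at $t=0$. All outcomes in a class equal $z+bt+O(t^2)$, with the same $z$ and $b$. Different classes keep their order for small $t$.

If $z\ne0$, or if $v_i$ is smooth, (1) shows that the total weight $Q$ of the class is constant. The class then contributes $Qv_i(z)+Qv_i'(z)bt+o(t)$.

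Now let $v_i$ be cusped and $z=0$. Suppose $b\neq0$, and take $t$ with $bt>0$. The class contributes at least a fixed positive multiple of $v_i(bt/2)$. This dominates the $O(|t|)$ change in the other classes, which contradicts local optimality. So $b=0$. The class then contributes $o(t)$, because $v_i(z)=o(|z|^{1/2})$, and its terms in (3) vanish.

In every case, the left side of (3) is the derivative of the utility at $t=0$. It must therefore be zero. ∎

*Stationary Arcs*: The set of stationary points is definable. If it is infinite, it contains a nonconstant definable curve $\mathbf x(t)$, defined on an open interval $I$. After shrinking $I$, we may assume that the curve is analytic, and so are any finitely many prescribed definable functions along it. We may also assume that each outcome and each spread has constant sign, possibly zero. We call such a curve a *stationary arc*. The weights $\tilde q_{ij}$ are constant along it. To prove finiteness, it suffices to exclude stationary arcs for each choice of charts.

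Along an arc we regard $\mathbf x$, $J_{ij}$ and $\gamma_{ij}$ as functions of $t$. Let $\mathcal M$ be the field of fractions of the real analytic functions on $I$, and let $K$ be the subfield of elements algebraic over $\mathbb R(\mathbf x)$. Shrinking $I$ does not change algebraic relations. We will use the following fact.

**(F)** *If an analytic curve $(\mathbf y(t),\mathbf z(t))$ lies in a semialgebraic set on which the projection to $\mathbf y$ is finite-to-one, then $\mathbf z$ is algebraic over $\mathbb R(\mathbf y)$.*

Indeed, the Zariski closure of $\mathbf y(I)$ has dimension $\operatorname{td}_{\mathbb R}(\mathbf y)$. The part of the semialgebraic set above it has no larger dimension, and neither does its Zariski closure [22, §2.8]. In particular, $J_{ij}$ and the entries of $\gamma_{ij}$ belong to $K$.

**Example 2.** Take two players, two states and no probability weighting. Suppose that $v$ has a finite kink, with $v'(0^+)<v'(0^-)$. Let $J_{i1}=x_{-i}-x_i$ and $J_{i2}=x_{-i}+x_i$, and choose $q$ with

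$$q_1v'(0^+)<q_2v'(2)<q_1v'(0^-).$$

The one-sided derivatives show that every $(t,t)$ near $(1,1)$ is a local equilibrium. The same conclusion holds for (2) with $\beta<1/2$, in the game $J_{i1}=-(x_1-x_2)^2$, $J_{i2}=J_{i1}+x_i$. Both games have private risk, and both continua survive small smooth perturbations of $\log v'$.

## 5 Typical Value Functions: Vanishing and Persistence of Continua

Fix a value function $v$ and a number $\delta>0$. The *random perturbation* of $v$ is the function $\hat v$ with $\hat v(0)=0$ and

$$
\hat v'(z)=v'(z)\exp\Big(\sum_{k\ge0}\theta_k\tanh^kz\Big),\qquad z\ne0,\tag{4}
$$

where the $\theta_k$ are independent and uniform on $[-\delta2^{-k},\delta2^{-k}]$. The power series has radius of convergence at least $2$, so $\hat v'$ is definable. Thus $\hat v$ is a value function of the same type as $v$.

The index of risk aversion $-v''/v'$ changes by at most $2\delta/\cosh^2z$. In particular, (2) remains concave on all gains and convex on all losses when $2\delta<1-\max(\alpha,\beta)$.

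**Definition 5.** A profile $(v_1,\dots,v_N)$ is *typical* if, for all $m$ and all distinct pairs $(i_1,z_1),\dots,(i_m,z_m)$ with $z_k\in\mathbb R\setminus\{0\}$,

$$
\operatorname{td}_{\mathbb Q}\big(z_1,\dots,z_m,v_{i_1}'(z_1),\dots,v_{i_m}'(z_m)\big)\ge m.\tag{5}
$$

This property does not refer to any game.

**Lemma 3.** *Independent random perturbations of any $N$ value functions are almost surely typical.*

*Proof.* A point violating (5) lies in a real algebraic set $W\subset\mathbb R^{2m}$ defined over $\mathbb Q$, with $\dim W<m$. There are countably many choices of $m$, the indices $i_k$, and $W$. Fix one, and let $B$ be the event that a violation with these data occurs. It is measurable, being the projection of a $\sigma$-compact set.

Let $m_i$ be the number of $k$ with $i_k=i$. Freeze all coefficients except the first $m_i$ of each player $i$. Take $(\mathbf z,\mathbf w)\in W$ with $\mathbf z$ as in Definition 5 and $\mathbf w$ positive. The equations $\log\hat v'_{i_k}(z_k)=\log w_k$ are linear in the $m$ free coefficients. Their matrix consists of invertible Vandermonde blocks. So they have a unique solution, which is a definable function of $(\mathbf z,\mathbf w)$.

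The corresponding section of $B$ therefore lies in a definable subset of $\mathbb R^m$ of dimension less than $m$. By Fubini's theorem, $B$ has probability zero. ∎

**Lemma 4.** *Let $(v_1,\dots,v_N)$ be typical, and let $m\ge1$. Let $\phi_1,\dots,\phi_m$ be nonconstant, nowhere zero analytic functions on $I$. Suppose that the pairs $(i_k,\phi_k)$ are distinct and that the $v_{i_k}'(\phi_k)$ are analytic. Then*

$$
\operatorname{td}_{\mathbb R}\big(\phi_k,\ v'_{i_k}(\phi_k):k\le m\big)\ge m+1.
$$

*Proof.* Shrink $I$ so that each $\phi_k$ is injective and different functions among them have disjoint ranges. Let $\mathfrak p$ be the prime ideal of real polynomial relations among the $2m$ functions. Suppose that it has dimension at most $m$. It has generators over a finitely generated field $k_0\subset\mathbb R$. Put $c=\operatorname{td}_{\mathbb Q}k_0$.

Choose $c+1$ points $t\in I$ at which $\phi_1(t)$ is rational. Since $\phi_1$ is nonconstant, the polynomial $Z_1-\phi_1(t)$ is not in $\mathfrak p$. Adjoining it gives an ideal of dimension at most $m-1$, still generated over $k_0$. Hence the $2m$ values at each such $t$ have transcendence degree at most $m-1$ over $k_0$.

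Together these points give $(c+1)m$ distinct pairs. The transcendence degree in (5) is at most $c+(c+1)(m-1)<(c+1)m$, which is a contradiction. ∎

**Theorem 5.** *Let $(v_1,\dots,v_N)$ be typical. Then every risk-separating game has finitely many local equilibria, for all state probabilities and all weighting functions. In particular, after independent random perturbations (4) of any value functions, this holds with probability one for all these games simultaneously.*

*Proof.* Fix charts satisfying (R1) and (R2), and suppose that there is a stationary arc. Define the $K$-vector space

$$
L_i=\{\tau\in K^{n_i}:\ (\gamma_{ij}-\gamma_{ik})\cdot\tau=0\text{ whenever }J_{ij}-J_{ik}\text{ is constant on the arc}\},
$$

and let $s_i=\dim L_i$. We prove two bounds in which the $s_i$ appear with opposite signs.

*The strategies.* The own gradients of the constant spreads of player $i$ have rank $n_i-s_i$ over $K$. Pick $n_i-s_i$ constant spreads with independent own gradients. By (R1), we can add $s_i$ more spreads so that the own gradients form a basis.

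Let $U$ be the semialgebraic set on which the picked own gradients are independent for every player. After shrinking $I$, the arc lies in $U$. By (R2), the vector of picked spreads has discrete fibres on $U$. These fibres are semialgebraic, hence finite. By (F), $\mathbf x$ is algebraic over the picked spreads. At most $\sum_is_i$ of those are nonconstant, so

$$
\operatorname{td}_{\mathbb R}K\le\sum_is_i.\tag{6}
$$

*The marginal values.* Let $\phi_{i1},\dots,\phi_{im_i}$ be the distinct nonconstant functions among the outcomes of player $i$. For $\tau\in L_i$, all states with outcome $\phi_{il}$ have the same value of $\gamma_{ij}\cdot\tau$. Call it $b_{il}(\tau)$. All states with constant outcome also share one value, which we call $b_{i0}(\tau)$.

A spread that vanishes at one point of the arc vanishes along all of it. Hence $\tau(t)\in T_i(\mathbf x(t))$ away from the poles of $\tau$, and (3) becomes

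$$
Q_{i0}\,b_{i0}(\tau)+\sum_{l=1}^{m_i}Q_{il}\,b_{il}(\tau)\,v_i'(\phi_{il})=0,\qquad\tau\in L_i.\tag{7}
$$

Here the $Q_{il}$ are positive real constants. The first term is omitted if no outcome is constant.

Suppose that $b_{il}(\tau)=0$ for all $l\ge1$. Then (7) gives $b_{i0}(\tau)=0$ as well. So $\gamma_{ij}\cdot\tau=0$ for every $j$, and (R1) gives $\tau=0$. The map $\tau\mapsto(b_{il}(\tau))_{l\ge1}$ is therefore injective. Consequently (7) imposes $s_i$ affine equations over $K$, with independent linear parts, on the $m_i$ marginal values. Thus

$$
\operatorname{td}_K\big(v_i'(\phi_{il}):l\le m_i\big)\le m_i-s_i.\tag{8}
$$

*The contradiction.* Put $m=\sum_im_i$. By (6) and (8), the field generated by $K$ and all the $v_i'(\phi_{il})$ has transcendence degree at most $m$ over $\mathbb R$. If $m\ge1$, this contradicts Lemma 4. If $m=0$, it forces $\mathbf x$ to be constant. So there is no stationary arc. The last assertion follows from Lemma 3. ∎

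Condition (R1) cannot be omitted, since PT leaves the equilibria of a riskless game unchanged. When (R2) fails, there are continua for every choice of value functions.

**Theorem 6.** *Let the strategy sets be open, and suppose that (R2) fails at $\mathbf x^0$. Take any value functions and any strictly convex $\pi_i^+$. Then there are numbers $\eta_{ij}$ and vectors $p_i$ such that the game with outcomes*

$$
J_{ij}(\mathbf x)+\eta_{ij}+p_i\cdot(x_i-x_i^0)\tag{9}
$$

*has a continuum of local equilibria.*

*Proof.* Take picked spreads for which (R2) fails, and let $\Gamma$ be their level set through $\mathbf x^0$. Since $\Gamma$ is semialgebraic, it contains an arc in every neighbourhood of $\mathbf x^0$.

Regard the picked spreads of player $i$ as edges of a graph on the states. Choose the $\eta_{ij}$ so that her outcomes at $\mathbf x^0$ are positive, and two of them tie exactly when their states lie in the same component. These ties persist on $\Gamma$, whatever $p_i$ is.

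Let $\mathcal Q_i$ be the set of weight vectors obtained by breaking these ties in all possible ways. For $\tilde q\in\mathcal Q_i$, let $V_{\tilde q}(\mathbf x)$ be the value of the outcomes (9) computed with the fixed weights $\tilde q$. By strict convexity of $\pi_i^+$, interchanging two adjacent states transfers a positive weight to the state moved down. Sorting by such interchanges shows that, near $\mathbf x^0$,

$$\widetilde J_i=\min_{\tilde q\in\mathcal Q_i}V_{\tilde q}.$$

All the $V_{\tilde q}$ agree on $\Gamma$.

The vector $p_i$ enters each $\nabla_iV_{\tilde q}(\mathbf x^0)$ with a positive scalar coefficient. Choose it so that these gradients have average zero. Interchanging adjacent tied states $j$ and $k$ changes the gradient by a nonzero multiple of $\gamma_{ij}-\gamma_{ik}$. So the gradients span $\mathbb R^{n_i}$. It follows that

$$
\max_{\|\tau\|=1}\ \min_{\tilde q\in\mathcal Q_i}\ \nabla_iV_{\tilde q}(\mathbf x)\cdot\tau<0
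$$

at $\mathbf x^0$, and by continuity at all nearby points. Every point of $\Gamma$ near $\mathbf x^0$ is therefore a local equilibrium. ∎

Adding prices and state-dependent transfers changes the spreads only by constants, so it preserves (R1) and (R2). The two theorems thus give an exact criterion.

**Corollary 7.** *Let the strategy sets be open, let (R1) hold, and let the value functions be typical. Then (R2) holds if and only if every game $J_{ij}+\eta_{ij}+p_i\cdot x_i$ has finitely many local equilibria under all weighting functions.*

## 6 Parametric Value Functions: A Classification

Applications use value functions given by formulas, often the same one for all players. Such profiles need not be typical. We now treat them for games with private risk.

**Definition 6.** A value function has *Darboux form* if, outside a finite set,

$$
v'(z)=e^{-g(z)}\prod_{l=1}^Lh_l(z)^{c_l},\tag{10}
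$$

where $g:\mathbb R\to\mathbb R$ and $h_l:\mathbb R\to(0,\infty)$ are semialgebraic and $c_l\in\mathbb R$. It has a *linear exponent* if $g'$ equals a single constant $\mu\neq0$ outside a finite set.

The functions $g$ and $h_l$ may be defined piecewise. So the class contains the value functions assembled from finitely many linear, quadratic, power, logarithmic and exponential pieces.

We use Ax's theorem [15, Theorem 3] in the following form. *If $r\ge1$ and the analytic functions $y_1,\dots,y_r$ on $I$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$
\operatorname{td}_{\mathbb R}(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+1.\tag{11}
$$

Below, a *derivation* is an $\mathbb R$-linear map $\mathcal M\to\mathcal M$ satisfying the Leibniz rule. Its values on algebraically independent elements can be prescribed freely. If it vanishes on a subfield, it vanishes on all elements algebraic over that subfield.

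**Lemma 8.** *Let $y_1,\dots,y_r\in\mathcal M$ and $e_1,\dots,e_r\in\mathcal M\setminus\{0\}$ satisfy $\operatorname{td}_{\mathbb R}(\mathbf y,\mathbf e)\ge r+1$. Then there are derivations $D$ and $D'$ such that*

$$
Dy_k=0\quad\text{and}\quad De_k/e_k=D'y_k\qquad\text{for all }k,\tag{12}
$$

*and $D'y_k\ne0$ for some $k$.*

*Proof.* Let $c=\operatorname{td}_{\mathbb R}(\mathbf y)$. As $D'$ ranges over all derivations, the vectors $(D'y_k)_k$ form an $\mathcal M$-subspace of $\mathcal M^r$ of dimension $c$. As $D$ ranges over the derivations that vanish on all $y_k$, the vectors $(De_k/e_k)_k$ form a subspace of dimension $\operatorname{td}_{\mathbb R}(\mathbf y,\mathbf e)-c\ge r+1-c$. These two subspaces have a nonzero vector in common. ∎

Consider a stationary arc of a game with private risk, in the charts of Lemma 1. By (F), $\mathbf x$ is algebraic over the spreads. Hence some spread is nonconstant, and a derivation that vanishes on all spreads vanishes on $K$. By property 2 of Lemma 1, we have $T_i=\mathbb R^{n_i}$. So (3) reads

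$$
\sum_jw_{ij}\gamma_{ij}=0,\qquad w_{ij}:=\tilde q_{ij}\,v_i'(J_{ij})>0.\tag{13}
$$

**Lemma 9.** *On such an arc, let $D$ and $D'$ be derivations. Suppose that $D$ vanishes on $K$ and that*

$$Dw_{ij}/w_{ij}=\lambda_iD'J_{ij}+\zeta_i$$

*for all $i,j$, with $\lambda_i\in\mathbb R\setminus\{0\}$ and $\zeta_i\in\mathcal M$. Then $D'$ vanishes on $K$.*

*Proof.* Put $u_{ij}=\gamma_{ij}\cdot D'x_i$. Applying $D'$ to the polynomial identity in property 3 of Lemma 1 gives the chain rule

$$D'(J_{ij}-J_{ik})=u_{ij}-u_{ik}.$$

Hence $Dw_{ij}/w_{ij}-\lambda_iu_{ij}$ does not depend on $j$. Apply $D$ to (13), and use (13) again to remove this common term. We obtain $\sum_jw_{ij}u_{ij}\gamma_{ij}=0$. Taking the scalar product with $D'x_i$ gives

$$\sum_jw_{ij}u_{ij}^2=0.$$

The functions are real and the $w_{ij}$ are positive, so every $u_{ij}$ is zero. Thus $D'$ vanishes on all spreads, and hence on $K$. ∎

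**Theorem 10.**

*(a) Suppose that each $v_i$ has Darboux form with a linear exponent. Then every game with private risk has finitely many local equilibria, for all state probabilities and all weighting functions.*

*(b) Suppose that $v$ has Darboux form and its exponent is not linear. Let all players use $v$ and any prescribed common weighting functions. Then some game with private risk has a continuum of Nash equilibria. The game can be chosen with two states, compact intervals as strategy sets, and PT utilities strictly concave in the player's own strategy.*

*Proof of (a).* After including one more piecewise constant factor, we may write

$$v_i'(z)=e^{-\mu_iz}\prod_lh_{il}(z)^{c_{il}}$$

for every $z$, with $\mu_i\ne0$. Suppose that there is a stationary arc. Consider the finite list of analytic functions

$$
\sigma_{ij}=-\mu_i(J_{ij}-J_{i1}),\qquad\ell_{ijl}=\log h_{il}(J_{ij}),\qquad c_{il}\ell_{ijl}.
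$$

They are not all constant. Choose among them a basis of their $\mathbb Q$-span modulo constants, and apply (11) and Lemma 8. Relations (12) pass to rational combinations and to constants. We obtain derivations with

$$Dy=0,\qquad De^y=e^yD'y$$

for every $y$ in the list, and with $D'y\ne0$ for at least one such $y$.

Since $D\sigma_{ij}=0$, the derivation $D$ vanishes on $K$. Now $e^{\ell_{ijl}}\in K$, so $D'\ell_{ijl}=0$. Then $D'(c_{il}\ell_{ijl})=0$, which gives $De^{c_{il}\ell_{ijl}}=0$. From

$$
w_{ij}=\tilde q_{ij}\,e^{-\mu_iJ_{i1}}\,e^{\sigma_{ij}}\prod_le^{c_{il}\ell_{ijl}}
$$

we see that $Dw_{ij}/w_{ij}+\mu_iD'J_{ij}$ does not depend on $j$. Lemma 9 now gives $D'\sigma_{ij}=0$. So $D'$ vanishes on the whole list, which is a contradiction. ∎

*Proof of (b).* We construct outcomes for which the players' ratios of marginal values have a constant product. One equilibrium equation then becomes redundant.

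*Step 1: independent components.* Let $\Omega\subset\mathbb R\setminus\{0\}$ be a cofinite set on which (10) holds and $g$ and the $h_l$ are analytic. On $\Omega$, the function $g'$ is either zero or nonconstant. Let $G_1,\dots,G_p$ consist of a maximal subfamily of the $\log h_l$ with linearly independent derivatives, together with $g$ if $g'$ is not zero. Then $\log v'$ is a linear combination of the $G_k$ plus a locally constant function.

We claim that $1,G_1',\dots,G_p'$ are linearly independent on $\Omega$. A linear relation has the form

$$
d(\alpha_0z+\alpha_1g)=\sum_l\beta_l\,dh_l/h_l,
$$

where the sum is over the chosen subfamily, and $\alpha_1=0$ if $g$ was not included. On each component of $\Omega$, the functions $z,g,h_l$ are algebraic. They therefore extend meromorphically to a common compact Riemann surface. The right side has at most simple poles there. The differential of a nonconstant meromorphic function has a pole of order at least two. So both sides vanish on $\Omega$, and all coefficients are zero.

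*Step 2: a constant product.* By the claim, the vectors $\big(G_k'(b+d)-G_k'(b)\big)_{k\le p}$, with $b,b+d\in\Omega$ and $d>0$, span $\mathbb R^p$. Put $n=p+1$. Choose $n$ such pairs $(b_i^0,d_i^0)$, of which the first $p$ give a basis.

Keep $b_n=b_n^0$ fixed. The implicit function theorem gives analytic functions $b_i(\mathbf d)$ near $\mathbf d^0$, with $b_i(\mathbf d^0)=b_i^0$, such that

$$
\sum_{i=1}^n\big[G_k(b_i(\mathbf d)+d_i)-G_k(b_i(\mathbf d))\big]\quad\text{is constant for each }k\le p.
$$

These equations are semialgebraic once the logarithmic ones are exponentiated. So the $b_i$ are semialgebraic on a small box. The ratios

$$\rho_i(\mathbf d)=\frac{v'(b_i(\mathbf d)+d_i)}{v'(b_i(\mathbf d))}$$

are analytic and have a constant product $C$.

*Step 3: a curve.* For $i<n$ put

$$
r_i(\mathbf d)=\rho_i(\mathbf d^0)+\nabla\rho_i(\mathbf d^0)\cdot(\mathbf d-\mathbf d^0)-(d_i-d_i^0),
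$$

and put $r_n=C/\prod_{i<n}r_i$. These are rational functions, positive near $\mathbf d^0$. The functions $\rho_i-r_i$ with $i<n$ vanish at $\mathbf d^0$ and have independent gradients there. Their common zeros form a curve $\Gamma$ through $\mathbf d^0$. On $\Gamma$ we also have $\rho_n=r_n$.

*Step 4: the game.* Take two equally likely states, high and low. Let $\kappa_i$ be the ratio of the high weight to the low weight for the prospect $(b_i^0+d_i^0,b_i^0)$. Its outcomes are distinct and nonzero, so nearby prospects have the same weights. Put $s_i=\kappa_ir_i/(1+\kappa_ir_i)$.

There are two groups of $n$ players, with profiles $\mathbf x$ and $\mathbf x'$ near $\mathbf d^0$. Player $i$ of the first group receives

$$
J_{i,\mathrm{low}}=b_i(\mathbf x')-s_i(\mathbf x')(x_i-x_i')-\Lambda(x_i-x_i')^2,\qquad J_{i,\mathrm{high}}=J_{i,\mathrm{low}}+x_i.
$$

For the second group, interchange $\mathbf x$ and $\mathbf x'$. This game has private risk.

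At $\mathbf x=\mathbf x'=\mathbf d$, the derivative of a player's PT utility in her own strategy is a positive multiple of $\kappa_i\rho_i(1-s_i)-s_i$. This vanishes when $\mathbf d\in\Gamma$. At $(\mathbf d^0,\mathbf d^0)$, the second derivative is $-2\Lambda\sum_j\tilde q_{ij}v'(J_{ij})$ plus a term independent of $\Lambda$. Choose $\Lambda$ so that it is negative for all players. Then choose compact intervals around the $d_i^0$ so small that it remains negative on the whole strategy space. Every $(\mathbf d,\mathbf d)$ in this space with $\mathbf d\in\Gamma$ is a Nash equilibrium. ∎

The exponential function used in [1] falls under (a). The logarithmic-linear function used there falls under (b). So do the function (2) and the smooth S-shaped function made of two exponential pieces.

On the other hand, multiplying the derivative of (2) by $e^{-\mu z}$ gives a function covered by (a), for every $\mu>0$. This function is concave on gains and convex on losses of size less than $(1-\beta)/\mu$.

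The failure in (b) is exceptional even among value functions shared by all players.

**Proposition 11.** *Let all players use the same random perturbation (4) of any value function. With probability one, every game with private risk has finitely many local equilibria.*

*Proof.* By Lemma 3, the one-element profile $(\hat v)$ is almost surely typical. Given a stationary arc, let $y_1,\dots,y_r$ be the distinct nonconstant outcomes of all the players. Some spread is nonconstant, so $r\ge1$. Put $e_k=\hat v'(y_k)$.

Lemmas 4 and 8 give derivations satisfying (12), with some $D'y_k\ne0$. Then $D$ vanishes on all outcomes, hence on $K$. Also $Dw_{ij}/w_{ij}=D'J_{ij}$ for all $i,j$, both sides being zero when the outcome is constant. Lemma 9 gives $D'y_k=0$ for all $k$, which is a contradiction. ∎

Choosing the parameters of (2) at random does not have this effect. One game defeats all of them.

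**Example 3.** Take two players with value functions (2), three equally likely states $j=0,1,2$, and no probability weighting. Player $i$ chooses $x_i=(u_i,t_i)\in(0,\infty)\times(1,\infty)$ and receives

$$
J_{ij}=u_it_i^{\,j}-C(x_i)+C(x_{-i}),\qquad C(u,t)=u(4+2t+t^2)/7.
$$

Her spreads $u_i(t_i-1)$ and $u_it_i(t_i-1)$ determine $x_i$, so risk is private. Her outcomes always satisfy $4J_{i0}+2J_{i1}+J_{i2}=7C(x_{-i})$. Among positive outcomes obeying this constraint, $\sum_jJ_{ij}^{\alpha_i}$ is largest when $J_{ij}$ is proportional to $2^{j/(1-\alpha_i)}$. Hence all profiles with $t_i=2^{1/(1-\alpha_i)}$ and $C(x_1)=C(x_2)$ are local equilibria. They form a continuum for every choice of the parameters in (2).

## 7 How Vanishing Irrationality Selects Equilibria

### 7.1 General Games

For $\epsilon\in(0,1]$, define the preferences *at level $\epsilon$* by

$$
v_{i,\epsilon}'=(v_i')^\epsilon,\qquad v_{i,\epsilon}(0)=0,\qquad\pi^\pm_{i,\epsilon}(p)=(1-\epsilon)p+\epsilon\,\pi_i^\pm(p).
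$$

These satisfy Definition 1. The index of risk aversion and the distortion of probabilities are both multiplied by $\epsilon$. Call a profile *selected* if it is a limit of PT Nash equilibria along a sequence $\epsilon\to0$.

**Corollary 12.** *Assume the hypotheses of Theorem 5 or of Theorem 10(a).*

1. *The number of local equilibria of the game $J_{ij}-p_i\cdot x_i$ is bounded uniformly in the prices $\mathbf p$.*
2. *If $\mathcal X$ is compact, the selected profiles form a finite set of Nash equilibria of the EUT game. This set is nonempty if PT Nash equilibria exist for arbitrarily small $\epsilon$.*

*Proof.* Prices do not affect the spreads, so the same charts serve for all $\mathbf p$. The stationary sets form a definable family. The proofs above show that each is finite. This gives the first assertion.

For the second, let $E_\epsilon\subset\mathcal X$ be the union of the images of the stationary sets at level $\epsilon$. This is a definable family. For rational $\epsilon$, a typical profile stays typical, because $v_i'(z)$ and $v_i'(z)^\epsilon$ are algebraic over each other. A linear exponent also stays linear. So $E_\epsilon$ is finite for rational $\epsilon$.

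The levels at which $E_\epsilon$ is infinite form a definable set containing no interval, so there are finitely many of them. By cell decomposition, for small $\epsilon$ the set $E_\epsilon$ consists of the values of finitely many definable functions of $\epsilon$. Each has a limit at $0$, and every selected profile is one of these limits.

Since $(v_i')^\epsilon\le1+v_i'$, dominated convergence gives $v_{i,\epsilon}(z)\to z$ uniformly on bounded sets. So the PT utilities converge to $\overline J_i$ uniformly on $\mathcal X$, and selected profiles are EUT equilibria. Nonemptiness follows from compactness. ∎

### 7.2 The Electricity Market

In the market of [1], consumer $i$ has forecast demand $y_i$, buys $x_i$ in advance, and receives

$$
J_{ij}=-\frac{a_i}{N^2}\Big(\sum_k(x_k-y_k)\Big)^2+b_i-p_ix_i-(y_i-x_i)\xi_j,
$$

where $a_i>0$ and $\xi$ has positive variance. Her spreads are $(\xi_j-\xi_k)(x_i-y_i)$, so risk is private. Our finiteness results therefore apply at every tariff, with heterogeneous consumers and probability weighting.

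At the prices $p_i=\overline\xi+a_i\kappa$, every feasible profile with $\sum_i(y_i-x_i)=N^2\kappa/2$ is an EUT equilibrium. In [1], the point $x_i=y_i-N\kappa/2$ is chosen from these by a fairness index. Vanishing irrationality makes a choice without any such index.

**Example 4.** Let $v_i'(z)=e^{-\mu_iz}$ with $\mu_i>0$, and use no probability weighting. Let $\mathcal X_i=[y_i-R,y_i+R]$ with $R>N^2|\kappa|/2$. The PT games are concave, so they have Nash equilibria [25]. Put

$$\beta_i=y_i-x_i,\qquad\eta=\kappa-\frac2{N^2}\sum_k\beta_k,\qquad F(t)=\frac{\mathbb E[\xi e^{t\xi}]}{\mathbb E[e^{t\xi}]}.$$

As shown in [1], $F$ is strictly increasing. It satisfies $F(0)=\overline\xi$ and $F'(0)=\operatorname{Var}\xi$.

At level $\epsilon$, the derivative $\partial\widetilde J_i/\partial x_i$ has the sign of $F(\epsilon\mu_i\beta_i)-\overline\xi-a_i\eta$. So at an equilibrium, each nonzero $\beta_i$ has the sign of $\eta$. This gives $|\beta_i|\le N^2|\kappa|/2$, and the equilibrium is interior. Its first-order conditions read

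$$a_i\eta=\epsilon\mu_i\beta_i\operatorname{Var}\xi+O(\epsilon^2).$$

Hence $\eta\to0$, and the numbers $\mu_i\beta_i/a_i$ become equal in the limit. The only selected profile is

$$
x_i=y_i-\frac{N^2\kappa}{2}\cdot\frac{a_i/\mu_i}{\sum_ka_k/\mu_k}.
$$

When the ratios $a_i/\mu_i$ are equal, this is the fair equilibrium of [1].

## 8 Conclusion

The collapse of equilibria observed in [1] is a general effect in semialgebraic games. A single small random perturbation of the value functions leaves finitely many pure equilibria in every risk-separating game. For private risk and value functions of Darboux form, finiteness in every game is equivalent to having a linear exponent. In compact games, both results give a finite selection from the EUT equilibria.

The assumption of finitely many states cannot simply be dropped. With Gaussian noise $\xi x_i$ and an exponential value function, the risk premium is quadratic in $x_i$, and a riskless payoff can cancel it. Our results also do not assert the existence of pure equilibria for nonconcave utilities, or the convergence of gradient play. Explicit bounds on the number of equilibria, and a classification of parametric value functions when risk is shared, remain open.

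## References

[1] A. Krishnan K.S., H. Le Cadre, and A. Bušić, "How irrationality shapes Nash equilibria: A prospect-theoretic perspective," arXiv preprint, April 2025.

[2] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, 1979.

[3] A. Tversky and D. Kahneman, "Advances in prospect theory: Cumulative representation of uncertainty," *J. Risk and Uncertainty*, vol. 5, 1992.

[4] J. Shalev, "Loss aversion equilibrium," *Int. J. Game Theory*, vol. 29, 2000.

[5] K. Keskin, "Equilibrium notions for agents with cumulative prospect theory preferences," *Decision Analysis*, vol. 13, 2016.

[6] A. Krishnan K.S., H. Le Cadre, and A. Bušić, "Learning equilibria in coordination games via minorization-maximization," arXiv:2605.13644, 2026.

[7] A. Krishnan K.S., L. Malfoy, H. Le Cadre, and A. Bušić, "Learning global equilibria in non-concave prospect theoretic games," arXiv:2611.12611, 2026.

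[8] R. Wilson, "Computing equilibria of N-person games," *SIAM J. Appl. Math.*, vol. 21, 1971.

[9] J. C. Harsanyi, "Oddness of the number of equilibrium points: A new proof," *Int. J. Game Theory*, vol. 2, 1973.

[10] L. J. Ratliff, S. A. Burden, and S. S. Sastry, "Genericity and structural stability of non-degenerate differential Nash equilibria," in *American Control Conference*, 2014.

[11] R. S. Datta, "Universality of Nash equilibria," *Math. Oper. Res.*, vol. 28, 2003.

[12] S. Govindan and A. McLennan, "On the generic finiteness of equilibrium outcome distributions in game forms," *Econometrica*, vol. 69, 2001.

[13] L. E. Blume and W. R. Zame, "The algebraic geometry of perfect and sequential equilibrium," *Econometrica*, vol. 62, 1994.

[14] H. Wang, "On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE," arXiv:2608.16675, 2026.

[15] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

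[16] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[17] C. Améndola and J. I. Rodriguez, "A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[18] B. Zilber, "A theory of a generic function with derivations," in *Logic and Algebra*, Contemp. Math., vol. 302, 2002.

[19] A. J. Wilkie, "Liouville functions," in *Logic Colloquium 2000*, Lecture Notes in Logic, vol. 19, 2005.

[20] O. Le Gal, "A generic condition implying o-minimality for restricted $C^\infty$-functions," *Ann. Fac. Sci. Toulouse Math.*, vol. 19, 2010.

[21] J. Dow and S. R. C. Werlang, "Uncertainty aversion, risk aversion, and the optimal choice of portfolio," *Econometrica*, vol. 60, 1992.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[23] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

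[24] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[25] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.
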